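# Optimal Distribution-Free Bounds for Estimating the Error of Discrete Histogram Rules with Many Cells

Claude

*Autonomous unpublished manuscript*

Abstract—**A histogram rule on $k$ cells is called discrete if it uses only the cells and classes of the $n$ sample points. We ask how well its probability of error can be estimated from the same sample when the estimate may be tailored to the rule. For a fixed number of classes, $k\ge n\ge n_0$, and $\epsilon\le\epsilon_0$, where $n_0$ and $\epsilon_0$ are absolute constants, the best distribution-free bound on the probability of an $\epsilon$-deviation that holds for all discrete rules is of order $x\log(e/x)$, with $x=\min\{1,\sqrt k/(n\epsilon^4)\}$. The corresponding mean squared error is of order $\min\{1,k^{1/4}/\sqrt n\}$. For $k<n$ we prove only an upper bound, of order $k^{3/4}/n$, to be compared with $k/n$ for resubstitution. If the cells are infinite sets and the rule may use positions within them, the order attained by resubstitution cannot be improved.**

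## I. Introduction

Let $(X,\theta)$ take values in $\mathbb R^d\times\{1,\dots,M\}$, where $2\le M<\infty$, and let $D_n$ consist of $n$ independent copies of it. A discrimination rule forms a guess $\hat\theta$ from $X$ and $D_n$. Its probability of error

$$L_n=P\{\hat\theta\ne\theta\mid D_n\}$$

is unknown and must be estimated from the data used to design the rule.

A histogram rule assigns a data-dependent class $\xi_j$ to each cell of a fixed partition $A_1,\dots,A_k$. Devroye and Wagner [1] showed that, however the $\xi_j$ are chosen, the resubstitution estimate $L_n^R$ satisfies

$$P\{|L_n^R-L_n|\ge\epsilon\}\le 2M^ke^{-2n\epsilon^2}.\tag{1}$$

This gives an accuracy of order $\sqrt{k/n}$, and no information once $k\ge n$. They also observed that some rules call for other estimates, such as the deleted estimate [2]. We study the question that this raises: what replaces (1) if the rule remains arbitrary and the best estimate for that rule is used?

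Gastpar, Nachum, Shafer, and Weinberger [3] showed that for large $k$ and $n\le\sqrt k/10$ some rules have no accurate error estimate. Elder [4] used error-correcting codes to produce large posterior uncertainty in a data-dependent direction. Feldman *et al.* [5] formulated the general problem of estimating the probability of a data-dependent event.

The closest work is that of Feldman, Kale, Majid, and Talwar [6], who treat this problem on a finite alphabet by means of the sample amplification of Axelrod *et al.* [7]. Our upper bound also uses amplification. We claim neither that idea nor the qualitative conclusion that far fewer than $k$ observations suffice. Our contribution is the exact order of the optimal bound, jointly in $n$, $k$, and $\epsilon$, for $k\ge n$. Its main part is the lower bound, which to our knowledge is new.

## II. Results

Throughout, $c$ and $C$ denote positive absolute constants, logarithms are natural, and the cells are nonempty. An *estimate* $\hat L_n$ is any measurable function of $D_n$. It may depend on the rule but not on the distribution.

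Put $Z=(j,\theta)$ when $X\in A_j$, and define $Z_1,\dots,Z_n$ from $D_n$ in the same way. A histogram rule is *discrete* if $\xi_1,\dots,\xi_k$ are functions of $Z_1,\dots,Z_n$. Every rule for an observation with $k$ possible values is of this kind. Let

$$h(x)=x\log(e/x)\quad(0<x\le1),\qquad h(x)=1\quad(x>1).$$

*Theorem 1:* Let $K=kM$ and $\rho=(\sqrt K/n)\min\{1,K/n\}$. Every discrete histogram rule has an estimate such that, for all distributions and all $\epsilon>0$,

$$P\{|\hat L_n-L_n|\ge\epsilon\}\le C\,h(\rho/\epsilon^4).\tag{2}$$

The main result is that, for fixed $M$ and $k\ge n$, neither the fourth power nor the logarithm in (2) can be improved.

*Theorem 2:* There are absolute constants $n_0$ and $\epsilon_0>0$ with the following property. Whenever $k\ge n\ge n_0$ and $0<\epsilon\le\epsilon_0$, there is a discrete histogram rule such that every estimate satisfies

$$P\{|\hat L_n-L_n|\ge\epsilon\}\ge c\,h\!\left(\frac{\sqrt k}{n\epsilon^4}\right)\tag{3}$$

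for some distribution. The rule takes a majority vote in every occupied cell, and the distribution has $\theta=1$ with probability one.

Integrating (2) against $2\epsilon\,d\epsilon$ gives $E(\hat L_n-L_n)^2\le C\sqrt\rho$. Taking $\epsilon=\min\{\epsilon_0,(\sqrt k/n)^{1/4}\}$ in (3) gives the converse.

*Corollary:* For $k\ge n\ge n_0$, up to factors depending only on $M$,

$$\sup_{\text{discrete rules}}\ \inf_{\hat L_n}\ \sup_{\text{distributions}}E(\hat L_n-L_n)^2\asymp\min\left\{1,\frac{k^{1/4}}{\sqrt n}\right\}.$$

For $k<n$ the left side is at most $C(kM)^{3/4}/n$.

The rules in [1] may also use the positions of the sample points within the cells. Theorem 1 does not extend to them.

*Theorem 3:* Let $B_1,\dots,B_v$ be disjoint infinite subsets of $\mathbb R^d$. Suppose that a family of classifiers realizes each of the $2^v$ ways of assigning class 1 or 2 to these sets. Then for every $n$ there is a rule selecting from the family such that every estimate satisfies

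$$P\left\{|\hat L_n-L_n|\ge\tfrac1{48}\min\{1,\sqrt{v/n}\}\right\}\ge\tfrac1{24}$$

for some distribution.

One may take $v=k$ for histogram rules with infinite cells and for nearest neighbor rules with $k$ freely chosen prototypes. For ordinary linear rules one may take $v=d+1$.

## III. Discussion

For fixed $M$, accuracy $\epsilon$ with failure probability $\delta\le1/2$ is attainable for every discrete rule once $n$ is of order

$$\frac{\sqrt k}{\epsilon^4}\cdot\frac{\log(1/\delta)}{\delta}.$$

For small $\epsilon$ and $\delta$, this order is necessary among sample sizes $n_0\le n\le k$. In comparison, (1) requires order $(k+\log(1/\delta))/\epsilon^2$. The dependence on $k$ can thus be reduced to a square root, but only by giving up both the usual $\epsilon^{-2}$ and the exponential tail.

Theorem 3 shows that the gain depends on quantizing the data before the rule sees them. Without quantization, resubstitution has the optimal order of accuracy for histogram rules with infinite cells and fixed $M$, by (1). The same holds for two-class linear rules, by the standard $\sqrt{d/n}$ uniform deviation bound [9, Ch. 12].

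The lower bound exploits the fact that the number of occupied cells fluctuates by only about $n/\sqrt k$. This allows us to hide $m\approx n/\sqrt k$ bits in the distribution. Each bit controls a probability of order $1/m$, and the sample leaves a fixed fraction of the bits undetermined. We then correlate the bits by superposing about $\epsilon^{-2}$ weak random codes. Each code is at its decoding threshold with probability about $1/(m\epsilon^2)$, in which case it makes the probability of one event uncertain by about $\epsilon$. The product of these two quantities is the argument of $h$ in (3).

Some limitations remain. The estimate in Theorem 1 comes from a minimax argument, and we give no efficient way to compute it. The rule in Theorem 2 is designed to be difficult, through its treatment of empty cells. We have not determined the optimal order for $k$ much smaller than $n$, or the optimal dependence on $M$.

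## IV. Proofs

We write $\|\cdot\|_q$ for the $L^q$ norm, and $H$ and $I$ for entropy and mutual information. Since $h$ is nondecreasing and concave, a constant factor in its argument changes its value by at most that factor.

### Proof of Theorem 1

Let $p$ be the law of $Z$ on its $K$ letters. Write $Z^m=(Z_1,\dots,Z_m)$, and let $N^m$ be its vector of counts. The notation $N+z$ means that the count of the letter $z$ is increased by one. The case $s=p$ of (5) below is the amplification bound of [6, Lemma 3.4].

*Lemma 1:* Let $p$ be fixed and strictly positive. Let $s\le2p$ be a probability vector, let $\psi=s/p$, and let $V$ be an independent draw from $s$. For $m\ge2$ and every function $G$,

$$|EG(N^{m-1}+V)-EG(N^m)|\le m^{-1/2}\|G(N^m)\|_2,\tag{4}$$

$$|EG(N^{m-2}+V+V)-EG(N^m)|\le\left(\frac{4\operatorname{var}\psi(Z)}m+\frac{2\sum_z\psi_z^2}{m(m-1)}\right)^{1/2}\|G(N^m)\|_2.\tag{5}$$

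*Proof:* Insert the copies of $V$ at random positions. The densities of the resulting sequences relative to the law of $Z^m$ are

$$\frac1m\sum_i\psi(Z_i)\qquad\text{and}\qquad\binom m2^{-1}\sum_{i<j}\mathbf 1\{Z_i=Z_j\}\frac{\psi(Z_i)}{p(Z_i)}.$$

The first has variance at most $1/m$, since $\operatorname{var}\psi(Z)\le1$. The second is a $U$-statistic whose kernel has conditional mean $\psi$ and second moment $\sum_z\psi_z^2$. The variance formula for $U$-statistics and the Cauchy–Schwarz inequality finish the proof. ∎

*Lemma 2:* Let $p$ be random with finitely many values, all strictly positive. Given $p$, let $Z_1,Z_2,\dots$ be independent with law $p$. Then, for $n\ge2$,

$$I_n:=I(Z_{n+1};Z_{n+2}\mid Z^n)\le C\rho .$$

*Proof:* Let $q(N)$ be the posterior mean of $p$ given counts $N$. With $p^N=\prod_zp_z^{N_z}$, put

$$g(N)=\log\frac{p^N}{E\,p^N},\qquad\lambda_z(N)=g(N+z)-g(N)=\log\frac{p_z}{q_z(N)},\qquad\ell(N)=\sum_zp_z\lambda_z(N),$$

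where the expectation in $g$ is over the prior with $N$ fixed. Then

$$I_n=E\ell(N^n)-E\ell(N^{n+1}).$$

We always apply Lemma 1 conditionally on $p$. We also use the fact that $U\ge0$ and $EU\le A$, with $A\ge1$, imply $\|\log_+U\|_4\le\log A+C$.

*Case $K\le n$.* The posterior mean minimizes logarithmic loss, so $E\ell(N^n)\le E\ell(N^n+Z_1)$. By (5) with $s=p$,

$$I_n\le(\sqrt{2K}/n)\,\|\ell(N^{n+1})\|_2.$$

Let $m=n+1$, $q=q(N^m)$, and $\hat p=N^m/m$. Binomial moment bounds, applied separately for $mp_z\ge1$ and $mp_z<1$, give $\|\sqrt{p_z}-\sqrt{\hat p_z}\|_8\le C/\sqrt m$. The triangle inequality in conditional $L^2$ gives

$$|\sqrt{q_z}-\sqrt{\hat p_z}|\le E\{(\sqrt{p_z}-\sqrt{\hat p_z})^2\mid N^m\}^{1/2}.$$

Hence $\|\sqrt{p_z}-\sqrt{q_z}\|_8\le C/\sqrt m$. Moreover $E(p_z/q_z)=1$ and

$$0\le p_z\log(p_z/q_z)-p_z+q_z\le C(\sqrt{p_z}-\sqrt{q_z})^2\bigl(1+\log_+(p_z/q_z)\bigr).$$

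Hölder's inequality and summation over $z$ give $\|\ell(N^m)\|_2\le CK/n$, as required.

*Case $K>n$.* Put $B=\log(eK/n)$, so that $B/\sqrt n\le2\rho$. For $m\in\{n,n+1\}$, $q=q(N^m)$, and $Y=Z_{m+1}$, we claim that

$$\|\lambda_Y(N^m)\|_2\le CB,\qquad\|\lambda_{Z_1}(N^m)\|_2\le CB,\qquad\left\|\log_+\frac1{Kq_Y}+\log_+\frac{q_Y}{p_Y}\right\|_2\le C.\tag{6}$$

Indeed, $E(q_Y/p_Y)=1$, and $E(r_Y/q_Y)=1$ for every probability vector $r$ determined by $N^m$. Taking $r$ uniform gives the third bound. Taking $r_z=(N^m_z+1)/(m+K)$, for which $E(p_Y/r_Y)\le(m+K)/(m+1)$, gives the first. The second follows from these relations, in which $z=Z_1$:

$$E\frac{p_z}{q_z}=1,\qquad E\frac{mq_z}{N^m_z}=E\frac{mp_z}{N^m_z}\le1,\qquad E\frac{N^m_z}{mp_z}\le1+\frac Km.$$

To avoid losing the factor $B$, we duplicate only a letter of large probability and evaluate the loss only on letters of small probability. Let $\tau=\tau(p)$ be a median of $p(Z)$. Write $p=(s+s')/2$, where the probability vectors $s$ and $s'$ are supported on $\{p_z\ge\tau\}$ and $\{p_z\le\tau\}$, respectively.

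Generate $Z_1$ from $s$ or $s'$ according to a fair coin $\sigma$, and let

$$J=I(\sigma;Z_{n+1}\mid Z^n)=H(\sigma\mid Z^n)-H(\sigma\mid Z^{n+1}).$$

Substituting $Z_2$ for $Z_{n+1}$ in the posterior law of $\sigma$ gives a forecast of $\sigma$ based on $Z^n$. Apply (5), with $p$ in place of $s$, to the counts of $Z_2,\dots,Z_{n+1}$, conditionally on $(p,\sigma,Z_1)$. Since $\|\log P(\sigma\mid Z^{n+1})\|_2\le C$, we get $J\le C\rho$.

Given $p$, take independent $N=N^{n-1}$, $V\sim s$, $W\sim s'$, and $Y,Y',Y''\sim p$. Then

$$\begin{aligned}I_n={}&E[\ell(N+Y)-\ell(N+V)]+E[\ell(N+V)-\ell(N+V+V)]\\&+E[\ell(N+V+V)-\ell(N+Y+Y')].\end{aligned}\tag{7}$$

The first term is at most $CB/\sqrt n$, by (4) and (6).

For the second, consider a forecaster of $Z_{n+1}$ who knows $\sigma$. This forecaster may use $q(N^n+Z_1)$ when $Z_1$ came from $s$, and $q(N^n)$ otherwise. The gain in logarithmic loss is half the second term, and it cannot exceed $J$.

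In the third term write $\ell=(\ell-\ell')+\ell'$, where $\ell'=\sum_zs'_z\lambda_z$. The contribution of $\ell-\ell'$ equals $E[G(N+Y'')-G(N+W)]$, where

$$G(\cdot)=E\{g(\cdot+V+V)-g(\cdot+Y+Y')\mid p\}.$$

The difference inside the braces is

$$\lambda_V(\cdot)+\lambda_V(\cdot+V)-\lambda_Y(\cdot)-\lambda_{Y'}(\cdot+Y).$$

Thus (6) and $s\le2p$ give $\|G(N^n)\|_2\le CB$. By (4), this contribution is at most $CB/\sqrt n$.

By (5), the contribution of $\ell'$ is at most

$$E\left[\left(\frac2{\sqrt n}+\frac{\sqrt{8\min\{K,1/\tau\}}}n\right)E\{\ell'(N^{n+1})^2\mid p\}^{1/2}\right].$$

For the first summand use $\|\ell'(N^{n+1})\|_2\le CB$. For the second, the support of $s'$ and the last bound in (6) give $|\ell'(N^{n+1})|\le\log_+(K\tau)+U$ with $\|U\|_2\le C$. Since $\sqrt{\min\{K,1/\tau\}}\,\log_+(K\tau)\le\sqrt K$, every part of (7) is at most $C\rho$. ∎

We now prove the theorem, which is trivial if $n=1$ or $\epsilon>1$. Write $L_n=p(F)$, where $F=F(Z^n)$ is the set of misclassified letters. Fix a prior as in Lemma 2, and fix $\epsilon\le1$ with $x=\rho/\epsilon^4\le1$.

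Consider the martingale $U_j=E\{L_n\mid Z^{n+j}\}$, with $F$ held at its value for $Z^n$. Pinsker's inequality gives $E(U_{j+1}-U_j)^2\le I_{n+j}/2$. Since $\rho$ decreases with $n$,

$$E(U_m-U_0)^2\le Cm\rho.$$

Let $T$ be the fraction of $Z_{n+1},\dots,Z_{n+m}$ that lie in $F$. Hoeffding's bound $Ee^{t(L_n-T)}\le e^{t^2/(8m)}$ also holds for $U_m-T$, by Jensen's inequality. Therefore

$$P\{|U_0-L_n|>3\epsilon/4\}\le4e^{-m\epsilon^2/8}+Cm\rho/\epsilon^2\le Ch(x)$$

for $m=\lceil8\epsilon^{-2}\log(e/x)\rceil$. Rounding $U_0$ to a fixed finite grid gives an estimate whose error exceeds $\epsilon$ with probability at most $Ch(x)$ under the prior.

By the minimax theorem for finite games, every finite set of strictly positive $p$ admits a randomized grid-valued estimate obeying this bound at each of its members. By compactness, one randomized estimate obeys it for all strictly positive $p$. Replacing that estimate by its median given $Z^n$ at most doubles the bound. The probability of an error strictly larger than $\epsilon$ is lower semicontinuous in $p$, so the bound extends to all $p$.

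Let $T_i$ be the resulting estimate for $\epsilon=2^{-i}$, $i\ge0$, chosen arbitrarily if $16^i\rho>1$. Choose $\hat L_n$ in every nonempty member of the nested sequence

$$\bigcap_{i\le j}[T_i-2^{-i},T_i+2^{-i}],\qquad j=0,1,\dots.$$

If $16^j\rho\le1$, then

$$P\{|\hat L_n-L_n|>2^{1-j}\}\le C\sum_{i\le j}h(16^i\rho)\le Ch(16^j\rho).$$

Otherwise the final bound is trivial. Taking $2^{1-j}<\epsilon\le2^{2-j}$ proves (2). ∎

### Proof of Theorem 2

We twice use the following form of the Mecke formula [10, Ch. 4]. Add to a finite Poisson process an independent point having density $f$ relative to the intensity measure. Then the joint law of the resulting configuration and the added point is the original Poisson law, with each point $\beta$ of the configuration given weight $f(\beta)$.

The first step is a lemma about channels with erasures.

*Lemma 3:* Let $P(y\mid b)$ be a channel with input $b\in\{-1,1\}^m$ and countably many outputs. Let $\mathcal E=\mathcal E(y)\subset\{1,\dots,m\}$ satisfy the following conditions.

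1. For each $y$, $P(y\mid b)$ does not depend on the bits $b_i$ with $i\in\mathcal E(y)$.
2. The law of $\mathcal E$ is the same for every $b$, and $P\{|\mathcal E|\ge\gamma m\}\ge3/4$.

Let $r\ge1$ be an integer with $x=r^2/m\le e^{-10}$. Then there are a random pair $(b,\Xi)$ and a sign vector $s=s(y,\Xi)$ such that, when $b$ is sent through the channel, $S=\sum_{i\in\mathcal E}s_ib_i$ satisfies

$$E\min\left(P\Big\{S\ge\frac{\gamma m}{5\sqrt r}-10\sqrt m\ \Big|\ y,\Xi\Big\},\ P\{S\le10\sqrt m\mid y,\Xi\}\right)\ge c\,h(x).\tag{8}$$

*Proof.* **The input.** Take independent uniform words $u_1,\dots,u_r\in\{-1,1\}^m$. Given these, let the $b_i$ be independent signs with means

$$\tfrac12\sin\Big(r^{-1/2}\sum_au_a(i)\Big).$$

For each $a$, the products $u_a(i)b_i$ are independent with mean

$$\phi=\tfrac12\sin(r^{-1/2})\cos^{r-1}(r^{-1/2})\ge\frac1{5\sqrt r}.$$

Changing $u_a(i)$ changes the conditional mean of $b_i$ by at most $r^{-1/2}$, and that mean lies in $[-1/2,1/2]$. Bounding relative entropy by $\chi^2$ divergence gives

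$$I(u_a;b\mid u_{a'},\,a'\ne a)\le m/(3r).\tag{9}$$

**The side information.** Put $\Lambda=100m/r$. Independently for each $a$, let $R_a$ be uniform on $[0,\Lambda]$ with probability $1/2$, and infinite otherwise. Let $\Pi'_a$ be an independent Poisson process of decoys $(u,R)$ on $\{-1,1\}^m\times[0,\Lambda]$, with intensity $2^{-m}\Lambda^{-1}e^R\,dR$ at each word $u$. The list $\Pi_a$ consists of $\Pi'_a$ and, if $R_a<\infty$, the *planted point* $(u_a,R_a)$.

By the Mecke formula, given $\Pi_a$, each point $(u,R)$ is the planted one with weight $e^{-R}$. The alternative that nothing was planted has weight 1, and in that case $u_a$ is uniform.

We next reveal some of the pairs $(u_a,R_a)$, following the pinning argument of [11], [12]. For a point $\beta$ of any list, let $\pi_\beta^{(j)}$ be the probability that it is planted, given $y$, all the lists, and the pairs with $a\le j$. Since $\sum_\beta(\pi_\beta^{(j)})^2\le r$, orthogonality of martingale differences yields a fixed $j\le r/2$ with

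$$E\sum_\beta(\pi_\beta^{(j+1)}-\pi_\beta^{(j)})^2\le2.\tag{10}$$

Let $\Xi$ consist of the lists and the first $j$ pairs, and write $\pi_\beta=\pi^{(j)}_\beta$. By symmetry, (10) holds whichever pair $a>j$ is revealed next.

**One unrevealed word.** Fix $a>j$. Let $\mathcal G$ be generated by all the words and decoys, by $b$ and $y$, and by the $R_{a'}$ with $a'\ne a$. Then $R_a$ is independent of $\mathcal G$.

Let $W(u)$ be the probability of the observed $y$, given $u_a=u$ and the parts of $\Xi$ belonging to the other words. Let $\bar W$ be its average over $u$, and put

$$W_0=\bar W+\sum_{(u,R)\in\Pi'_a}e^{-R}W(u),\qquad\Gamma=\log\frac{W(u_a)}{W_0}.$$

Let $P^0$ be the posterior computed with $\Pi'_a$ in place of $\Pi_a$. Let $P^1$ be the posterior given also $(u_a,R_a)$. We regard both as laws of $b$ and of the planted status of the points other than $(u_a,R_a)$. Both are then $\mathcal G$-measurable. Denote the corresponding point probabilities by $\pi^0_\beta$ and $\pi^1_\beta$.

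If $R_a=\infty$, the actual posterior is $P^0$. If $R_a<\infty$, it is

$$(1-\pi_*)P^0+\pi_*P^1,\qquad\frac{\pi_*}{1-\pi_*}=e^{\Gamma-R_a},\tag{11}$$

where $\pi_*$ is the posterior probability of the planted point of $\Pi_a$.

Write $S_u=\sum_{i\in\mathcal E}u(i)b_i$. We show that the following $\mathcal G$-measurable conditions hold together with probability at least $1/2$. In (c), $u_a$ is held fixed and $b$ is integrated under $P^1$ or $P^0$.

- (a) $|\mathcal E|\ge\gamma m$.
- (b) $-5\le\Gamma\le\Lambda/2$.
- (c) $E^1(S_{u_a}-\phi|\mathcal E|)^2\le25m$ and $E^0S_{u_a}^2\le25m$.
- (d) $\sum_{\beta\notin\Pi_a}(\pi^1_\beta-\pi^0_\beta)^2\le100$.
- (e) $\sum_{\beta:\,\pi^0_\beta\le2/3}(\pi^0_\beta)^2\le x^2$.

Condition (a) fails with probability at most $0.25$.

For (b), averaging over $\Pi'_a$ gives $Ee^{-\Gamma}=2E(\bar W/W(u_a))\le2$, so $P\{\Gamma<-5\}<0.02$. Also $\Gamma\le\iota:=\log(W(u_a)/\bar W)$. Independence of the words, data processing, and (9) give $E\iota\le m/(3r)$. Since $Ee^{-\iota}\le1$, we have $E\iota_+\le m/(3r)+1\le2m/r$. Hence $P\{\Gamma>\Lambda/2\}\le0.04$.

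The first quantity in (c) has mean at most $m$, because $P^1$ is a true conditional law and $\mathcal E$ is independent of $(u_a,b)$. For the second, $P^0$ is determined by $y$, $\Pi'_a$, and the side information for the other words. Given these, the $u_a(i)$ with $i\in\mathcal E$ are independent fair signs, by condition 1. So its mean is also at most $m$, and (c) fails with probability at most $0.08$.

The event $R_a=\infty$ has probability $1/2$ and is independent of $\mathcal G$, and on it $\pi^0=\pi$. By (10), the sum in (d) has mean at most 4. Thus (d) fails with probability at most $0.04$.

For (e), let $f(t)=\min\{1,t^2/x^2\}\mathbf 1\{t\le2/3\}$. The mean of $\sum_\beta f(\pi_\beta)$ equals the mean of the sum of $f(\pi_\beta)/\pi_\beta$ over planted points. Revealed lists contribute nothing. By (11), for each unrevealed list the density of $\pi_*$ on the event of planting is at most $1/(2\Lambda t(1-t))$. Hence

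$$E\sum_\beta f(\pi_\beta)\le\frac r{2\Lambda}\int_0^{2/3}\frac{f(t)\,dt}{t^2(1-t)}\le\frac x{200}\cdot\frac6x=0.03.$$

Conditioning on $R_a=\infty$ gives $E\sum_\beta f(\pi^0_\beta)\le0.06$. If (e) fails, this last sum is at least 1. The five failure probabilities therefore add to less than $1/2$.

**Choice of $s$.** Call a point $\beta=(u,R)$ *useful* if $0<\pi_\beta\le1/2$ and both conditional probabilities in (8), with $s=u$, are at least $\pi_\beta/2$. This property is determined by $(y,\Xi)$. Let $s$ be the word of a useful point with the largest probability, $\pi_{\max}$. If there is none, take $s$ arbitrary and $\pi_{\max}=0$. The left side of (8) is at least $E\pi_{\max}/2$.

With $\Sigma=\sum_{\beta:\,\pi_\beta\le1/2}\pi_\beta^2$, we have

$$E\pi_{\max}\ge E\sum_{\beta\text{ useful}}\frac{\pi_\beta^3}{\Sigma}=E\sum_{\beta\text{ useful and planted}}\frac{\pi_\beta^2}{\Sigma}.\tag{12}$$

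Suppose that (a)–(e) hold for $a$. Since $\log(1/x)\le\Lambda/2$, the interval $[\Gamma+5,\Gamma+\log(1/x)]$ lies in $[0,\Lambda]$. Given $\mathcal G$, it contains $R_a$ with probability $(\log(1/x)-5)/(2\Lambda)$. In that case $x/2\le\pi_*\le e^{-5}$, and the planted point is useful by (a), (c), (11), and Chebyshev's inequality.

Any other point with $\pi_\beta\le1/2$ then has $\pi_\beta^0\le2/3$. Such a point satisfies $\pi_\beta\le\pi^0_\beta$ if it belongs to $\Pi'_a$, and $\pi_\beta\le\pi^0_\beta+\pi_*|\pi^1_\beta-\pi^0_\beta|$ otherwise. By (d) and (e),

$$\Sigma\le\pi_*^2+2x^2+200\pi_*^2\le209\pi_*^2.$$

Summing over the at least $r/2$ unrevealed words in (12) gives

$$E\pi_{\max}\ge\frac r2\cdot\frac12\cdot\frac{\log(1/x)-5}{2\Lambda}\cdot\frac1{209}\ge c\,h(x).\qquad∎$$

We now build such a channel from a sample. Let $w=n/\sqrt k$ and $m=\lceil4w\rceil$, and assume for the moment that $w$ exceeds a large absolute constant. Since $k\ge n$, we have $k\ge w^2\ge m^2/25$.

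**The distribution.** Let $\nu$ be the law of a random subset of $\{1,\dots,k\}$ that contains each cell independently with probability $1/m$. Draw sets $H_1,\dots,H_m$ with probability proportional to

$$|U|^n\prod_i\nu(H_i),\qquad U=\{1,\dots,k\}\setminus\bigcup_iH_i.$$

Let $p$ be uniform on $U$. Let $X$ be a fixed representative of a cell drawn from $p$, and let $\theta=1$. The sample is then equivalent to its sequence of cells $\mathbf z=(z_1,\dots,z_n)$.

The factor $|U|^n$ cancels the normalization of the likelihood. Thus, given $\mathbf z$, the $H_i$ are independent, and each contains every unoccupied cell independently with probability $1/m$. Call this conditional law $\nu_{\mathbf z}$. If $\kappa$ is the number of occupied cells, then

$$P(\mathbf z)\propto\alpha^\kappa,\qquad\alpha=(1-1/m)^m\in[1/4,1).$$

**Concentration of $\kappa$.** We use the classical real-root argument for occupancy counts (see [13]). The generating function of $\kappa$ is $Q(\alpha t)/Q(\alpha)$, where

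$$Q(t)=\sum_{\mathbf z}t^{\kappa(\mathbf z)}=\sum_l\binom kl l^nt^l(1-t)^{k-l}=(1-t)^k\Big[\Big(u\frac d{du}\Big)^n(1+u)^k\Big]_{u=t/(1-t)}.$$

By Rolle's theorem, $Q$ has only real roots. It has degree $n$ and nonnegative coefficients, so $\kappa$ is distributed as a sum of $n$ independent Bernoulli variables. Since $P\{z_1=z_2\mid z_2,\dots,z_n\}\le1/(\alpha k)$,

$$\operatorname{var}\kappa\le E(n-\kappa)\le\binom n2\frac1{\alpha k}\le2w^2.$$

Weighting by $\alpha^\kappa$ lowers the mean, so $\kappa_0=E\kappa\le k(1-(1-1/k)^n)\le3k/4$. With probability at least $7/8$, therefore,

$$|\kappa-\kappa_0|\le m\qquad\text{and}\qquad k-\kappa\ge k/8.\tag{13}$$

**The channel.** For each $i$, take two independent Poisson lists $\mathcal H_{i,+}$ and $\mathcal H_{i,-}$ of subsets, each with intensity $(1-1/m)^{-\kappa_0}\nu$. On input $b$, add $H_i$ to $\mathcal H_{i,b_i}$. The output $y$ consists of $\mathbf z$ and these unordered lists.

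Call a member of a list a *survivor* if it contains no occupied cell. Let $n_{i,\pm}$ be the numbers of survivors, counted with multiplicity. Each $H_i$ survives. Given $\mathbf z$, the other survivors in each list have law $\nu_{\mathbf z}$, and their number is Poisson with mean

$$\mu=(1-1/m)^{\kappa-\kappa_0}.$$

Under (13), $1/4\le\mu\le4$. By the Mecke formula,

$$P(y\mid b)=A(y)\prod_in_{i,b_i},\tag{14}$$

where $A(y)$ does not depend on $b$.

Call a cell *private* to a survivor if it belongs to that survivor and to no other. Call it *free* if it belongs to no survivor. Let $t=\lceil\gamma k/m\rceil$, with $\gamma$ chosen below. Let $\mathcal E$ consist of those $i$ for which $n_{i,+}=n_{i,-}=1$ and both survivors have at least $t$ private cells. If fewer than $\gamma k$ cells are free, set $\mathcal E=\emptyset$ instead.

Condition 1 of Lemma 3 follows from (14). Changing $b_i$ interchanges the two lists for $i$ in distribution, so the law of $\mathcal E$ does not depend on $b$.

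To bound $|\mathcal E|$, fix $\mathbf z$ satisfying (13). The pairs $(n_{i,+},n_{i,-})$ are independent, and each equals $(1,1)$ with probability $\mu e^{-2\mu}$. By Chebyshev's inequality, with probability tending to one as $m\to\infty$, at least $c_1m$ pairs equal $(1,1)$ and there are at most $10m$ survivors. Here $c_1>0$ is absolute.

Given such counts, the survivors are independent with law $\nu_{\mathbf z}$. Each unoccupied cell is free with probability at least $c_2=4^{-10}$, and is private to a given survivor with probability at least $c_2/m$. Different cells are independent. Since $k/m\ge m/25$, Chernoff's inequality and a union bound show that, with probability tending to one, at least $c_2k/16$ cells are free and every survivor has at least $c_2k/(16m)$ private cells.

These estimates are uniform in $n$, $k$, and $\mathbf z$. Hence condition 2 holds with $\gamma=\min\{c_1,c_2/16\}$ for all sufficiently large $w$.

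**The rule.** Put $\epsilon_0=\gamma^2/40$ and $r=\lfloor(\epsilon_0/\epsilon)^2\rfloor$. Suppose first that $x'=\sqrt k/(n\epsilon^4)$ is at most a small absolute constant $x_0$. Then $w\ge1/x_0$ is large, and $x=r^2/m$ satisfies $cx'\le x\le x'$. Take $(b,\Xi)$ and $s$ from Lemma 3.

For $i\in\mathcal E$, let $T_{i,\pm}$ be the first $t$ private cells of the survivor in $\mathcal H_{i,\pm}$. Then $T_{i,-b_i}\subset U$, while $T_{i,b_i}$ is disjoint from $U$. The sets

$$F^+=\bigcup_{i\in\mathcal E}T_{i,-s_i},\qquad F^-=\bigcup_{i\in\mathcal E}T_{i,s_i}$$

are determined by $(y,\Xi)$, consist of unoccupied cells, and satisfy

$$p(F^+)-p(F^-)=tS/|U|.\tag{15}$$

If $\mathcal E\ne\emptyset$, then $\gamma k\le|U|\le k$. For small $x_0$ we have $10\sqrt m\le\gamma^2m/(20\sqrt r)$, and the minimum in (8) vanishes when $\mathcal E=\emptyset$. Put $\Delta=t\gamma m/(20k\sqrt r)$. The quantity (15) is at least $3\Delta$ on the first event in (8), and at most $\Delta$ on the second. The gap is

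$$2\Delta\ge\frac{\gamma^2}{10\sqrt r}\ge4\epsilon.$$

Consequently, for any estimates of $p(F^+)$ and $p(F^-)$ based on $(y,\Xi)$, the two conditional probabilities of an error of at least $\epsilon$ add to at least the minimum in (8).

Let $\mathcal S$ consist of $\Xi$ and the lists $\mathcal H_{i,\pm}$. It is conditionally independent of $\mathbf z$ given $H_1,\dots,H_m$. Conditioning on $\mathcal S$ therefore changes only the prior on $p$, and the sample remains independent and identically distributed given $p$. Fix a value of $\mathcal S$ for which the conditional mean of the minimum in (8) is at least $c\,h(x)$.

Now $F^+$ and $F^-$ are functions of $\mathbf z$ alone; take them empty on samples of probability zero. Each defines a discrete rule that takes a majority vote in occupied cells, assigns class 2 to $F^\pm$, and assigns class 1 elsewhere. Under our distributions its error is $L_n=p(F^\pm)$. For at least one of these two rules, every estimate fails with probability at least $c\,h(x)/2$ under the prior, and hence under some $p$. This proves (3) when $x'\le x_0$.

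Finally, choose $n_0$ with $n_0^{-1/2}\epsilon_0^{-4}\le x_0$. If $x'>x_0$, there are an integer $k'\in[n,k]$ and an $\epsilon'\in[\epsilon,\epsilon_0]$ such that $\sqrt{k'}/(n\epsilon'^4)\in[x_0/2,x_0]$. Applying the result to $k'$ of the cells and to $\epsilon'$ gives a constant lower bound. This is (3) in the remaining case. ∎

### Proof of Theorem 3

Let $\delta=\frac14\min\{1,\sqrt{v/n}\}$, and let $b$ be uniform on $\{-1,1\}^v$. Give the letters $(j,1)$ and $(j,2)$ probabilities $(1+\delta b_j)/(2v)$ and $(1-\delta b_j)/(2v)$.

For every count vector $N$ with total $n$, independently draw $b'_N$ from the posterior law of $b$ given $N$. Encode the unordered pair $Y_N=\{b,b'_N\}$ as an element of a finite field $\mathbb F$ with $|\mathbb F|>\max\{4^v,n^2\}$.

We hide these pairs in the positions by Shamir's secret sharing [14]. For each $N$, choose polynomials $f_{N,z}$ of degree less than $N_z$, one for each letter with $N_z>0$, uniformly subject to

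$$\sum_zf_{N,z}(0)=Y_N.$$

To generate an observation, draw a letter $z=(j,\theta)$ and an independent uniform $u\in\mathbb F\setminus\{0\}$. Let $X\in B_j$ encode $u$ and all the values $f_{N,z}(u)$, by a fixed injection. For fixed $b$ and fixed polynomials, this defines a distribution of $(X,\theta)$.

With probability at least $1/2$, the $n$ values of $u$ are distinct. Suppose that they are, and let $N$ be the observed count vector. The sample determines all the $f_{N,z}$, and hence $Y_N$. For every other $N'$ with total $n$, some letter has $N_z<N'_z$. The observed values of the polynomials belonging to $N'$ are therefore independent of $Y_{N'}$. Since $b$ and $b'_N$ are exchangeable given the letters, the posterior law of $b$ given $D_n$ is uniform on $Y_N$.

Let the rule choose a classifier that is optimal for the lexicographically first member of $Y_N$. Its errors under the two members differ by $\delta\eta$, where $\eta$ is the fraction of coordinates in which they disagree.

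Changing one coordinate of $b$ changes the law of the $n$ letters by relative entropy at most $3n\delta^2/v\le3/16$. By Pinsker's inequality, any guess of $b_j$ from $N$ is wrong with probability at least $1/3$. Hence $E\eta\ge1/3$ and $P\{\eta\ge1/6\}\ge1/6$, independently of the values of $u$. When $\eta\ge1/6$ and these values are distinct, every estimate errs by at least $\delta/12$ with conditional probability at least $1/2$. The average failure probability is thus at least $1/24$, and the theorem follows. ∎
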